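\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}_{\geq 0}}
\newcommand{\RR}{\mathbb{R}_{\geq 0}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\db}{\mathfrak{D}}
\newcommand{\rep}{\mathcal{R}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\adom}{\mathrm{Adom}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\hull}[1]{\langle #1\rangle}

\title{A Dichotomy for Database Repairs that Preserve Projections\\ under Decomposable Independence Constraints}
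\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the data complexity of deciding whether an annotated table can be repaired to satisfy independence constraints while the answers to a fixed set of projection queries remain unchanged.
The constraints are those of an arbitrary fixed chordal graph on some or all of the attributes.
This covers single conditional independencies, Markov chains, decomposable graphical models and, in the Boolean case, embedded acyclic join dependencies.
Repairs may insert, delete and reweight records, using only values already present in the respective columns.
One combinatorial condition determines the complexity.
If it holds, the problem is in polynomial time over the Boolean semiring, the non-negative rationals and the non-negative reals.
If it fails, the problem is $\ER$-complete over the non-negative reals, $\NP$-complete over the Boolean semiring, and $\NP$-hard over every positive commutative semiring.
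The same condition characterises when every rational table that has a real repair also has a rational one.
\end{abstract}

\section{Introduction}

A repair is meant to remove an unwanted feature of a database and to keep what its users rely on.
For statistical data, the unwanted feature is often a dependence.
One may ask, for instance, that a hiring decision be independent of gender given qualifications~\cite{Salimi}, or that a table follow a prescribed graphical model.
What users rely on is often a collection of totals, such as the number of hires per department.
The two demands may conflict, so the first question is whether any table meets both.

The repair framework of Fr\"ohlich, Meier, Pardal and Virtema~\cite{FMPV} is suited to this question.
Besides integrity constraints, it has \emph{hard queries}, whose answers a repair has to preserve, and its databases are annotated with elements of a semiring~\cite{Green}.
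Hard queries make the existence of a repair a non-trivial problem.
Fr\"ohlich et al.\ show that, for first-order frameworks and Boolean annotations, it is in $\NP$ and can be $\NP$-complete.
They ask which frameworks are easier, and what happens for other semirings.

In this paper, we answer these questions over the Boolean and the probability semiring for the frameworks whose constraints are decomposable independencies and whose hard queries are projections of one table.

\paragraph{Our contribution.}
A framework in this class is given by a chordal graph $G$ on a subset of the attributes and an arbitrary non-empty family $H$ of attribute sets.
Separation in $G$ specifies the independencies, and $H$ lists the projections to be preserved.
We define a finite configuration in $(G,H)$, called an \emph{obstruction}, and prove a dichotomy (Theorem~\ref{thm:main}).
Without an obstruction, the existence of a repair is decidable in polynomial time over the Booleans, the non-negative rationals and the non-negative reals.
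With an obstruction, it is $\ER$-complete over the non-negative reals, $\NP$-complete over the Booleans, and $\NP$-hard over every positive semiring.

The tractable side includes frameworks whose hard queries are polynomial equations of arbitrarily high degree in the parameters of the model.
We show that solutions to the smaller equations can be mixed clique by clique.
As a result, any one such solution can be used to linearise the next equation exactly.
On the hard side, the difficulty is that every additional hard query discloses information about the solution that a reduction is trying to encode.
We hide this information with one-time pads placed on paths of $G$.
The pads are designed so that a repair cannot exploit the new data values that they introduce.
The proof is given in Appendix~\ref{app}.

\paragraph{Related work.}
Consistent tables on the cliques of a chordal graph have a unique Markov extension.
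This is classical for distributions~\cite{Vorobev,Lauritzen} and for relations~\cite{BFMY}; Atserias and Kolaitis~\cite{AK} study the existence of extensions over positive semirings.
Van der Gaag~\cite{Gaag} reduces reasoning about a decomposable model to linear programming when all given probabilities are local to cliques.
This is the first round of our algorithm.
Budroni et al.~\cite{Budroni} identify Markov structures that are always compatible with a given family of marginals, and study when a causal structure can be falsified from these marginals.

Salimi et al.~\cite{Salimi} study repairs for a conditional independence and compute them by MaxSAT and by matrix factorisation.
Later work uses optimal transport~\cite{OTClean,LOT}.
These works minimise a distance to the input, whereas our problem concerns answers that must be kept exactly.
Independence over semirings is defined logically by Barlag et al.~\cite{Barlag}, and Hannula et al.~\cite{HKVV} relate probabilistic independence logic to computation over the reals.

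The closest lower bounds concern a single framework, the path $x-z-y$ with the hard query $\{x,y\}$.
There the problem is to bound the rank of a matrix.
This is $\NP$-complete for Boolean rank by Orlin~\cite{Orlin} and $\ER$-complete for non-negative rank by Shitov~\cite{Shitov}.
We use Shitov's theorem as one of two starting points.
We know of no earlier classification for arbitrary families of projections, even for one conditional independence.

\section{Preliminaries}

All semirings $(K,+,\cdot,0,1)$ are commutative and partially ordered, have $0\neq1$, and are \emph{positive}: $a+b=0$ implies $a=b=0$, and $ab=0$ implies $a=0$ or $b=0$.
The map $\NN\to K$ that sends $n$ to $1+\dots+1$ is a homomorphism, and so is the map $K\to\BB$ that sends every non-zero element to $1$.
In $\BB$, $\QQ$ and $\RR$ we can divide by non-zero elements, and we put $a/0=0$.

The \emph{rank} $\rk_K(M)$ of a matrix is the least number of matrices $ab^{\top}$, with $a$ and $b$ vectors over $K$, whose sum is $M$.
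We write $|M|$ for the sum of the entries of $M$.
When a non-negative matrix or table is considered over $\BB$, we mean its support.
The class $\ER$ consists of the problems that reduce in polynomial time to the existential theory of the reals.

\subsection{Chordal graphs}

A path may consist of a single vertex.
The \emph{neighbourhood} of a vertex set $J$ is the set of vertices outside $J$ with a neighbour in $J$.
A vertex is \emph{simplicial} if its neighbours form a clique.
A graph is \emph{chordal} if it has no induced cycle of length at least four.

We use two standard facts~\cite{Lauritzen}.
First, a chordal graph that is not complete has two non-adjacent simplicial vertices (Dirac's lemma).
Second, the maximal cliques of a chordal graph can be arranged in a \emph{junction tree}, in which the cliques containing any given vertex form a subtree.
The cliques meeting a given connected set then form a subtree as well.

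For a vertex set $S$ of a chordal graph $G$, the \emph{hull} $G_S$ is obtained by deleting simplicial vertices outside $S$ for as long as possible (cf.~\cite{TY}).
The order is irrelevant, since a simplicial vertex stays simplicial when others are deleted.
We write $\hull S$ for the vertex set of $G_S$.

\subsection{Tables and independence}

A \emph{table} on a finite set $V$ of attributes is a function $p$ from a product of finite sets, one for each attribute, to $K$.
Its \emph{marginal} $p_S$ on $S\subseteq V$ is obtained by summing over the other attributes.
This is the annotated answer to the query that projects onto $S$.
Two tables \emph{agree} on $S$ if they have the same marginal on $S$.
For pairwise disjoint $X,Y,Z\subseteq V$, the table satisfies the \emph{conditional independence} $X\perp Y\mid Z$ if
\[
p_{X\cup Y\cup Z}\cdot p_Z=p_{X\cup Z}\cdot p_{Y\cup Z}.
\]
This is a sentence of first-order logic with formula equality~\cite{Barlag}.
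Over $\BB$ it is an embedded multivalued dependency, and over $\RR$ it is probabilistic independence.

Let $G$ be a chordal graph on $U\subseteq V$.
A table is \emph{Markov} for $G$ if it satisfies $X\perp Y\mid Z$ whenever $X,Y,Z\subseteq U$ are pairwise disjoint and $Z$ meets every path from $X$ to $Y$.
Over $\BB$, these constraints are exactly the embedded acyclic join dependencies~\cite{BFMY}.
We need the following facts.
\begin{enumerate}[(T1)]
\item A table on $U$ that is a product of functions, each depending only on a clique, is Markov.
\item If $p$ is Markov for $G$, then $p_{\hull S}$ is Markov for $G_S$.
\item Let $K\in\{\BB,\QQ,\RR\}$. Tables on the maximal cliques that agree on their intersections are the marginals of exactly one Markov table $p$ on $U$. If a junction tree is rooted at $c$, and $s(d)$ is the intersection of $d$ with its parent, then
\[
p=p_c\cdot\prod_{d\neq c}p_d/p_{s(d)}.
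\]
The marginal on the union of a subtree containing $c$ is obtained by omitting the factors outside that subtree.
\end{enumerate}
Fact (T1) follows by grouping the factors according to the sides of a separator.
Fact (T2) holds because a path can bypass a simplicial vertex.
Fact (T3) follows by removing one leaf of the tree at a time, exactly as for distributions~\cite{Lauritzen}.

\subsection{Repairs}

Our databases consist of one non-empty table $\db$ on $V$.
Different attributes have disjoint ranges, and $\adom(v)$ is the set of values that $v$ takes in the support of $\db$.
For a chordal graph $G$ on $U\subseteq V$ and a non-empty family $H$ of subsets of $V$, let $\rep(G,H)$ be the following repair framework in the sense of~\cite{FMPV}.
Its hard constraints say that the table is Markov for $G$.
The projections onto the members of $H$ are both positive and negative hard queries.
There are no soft constraints or soft queries.
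Definition~7 of~\cite{FMPV} then reads as follows.

\begin{definition}[repair]
A \emph{repair} of $\db$ over $K$ is a table $\db'\colon\prod_{v\in V}\adom(v)\to K$ that is Markov for $G$ and agrees with $\db$ on every member of $H$.
\end{definition}

We study data complexity, so $\rep=\rep(G,H)$ and $K$ are fixed.
\begin{center}
\begin{tabular}{@{\ }r@{\ }p{8cm}@{\ }}
\toprule
\textbf{Problem:} & $\Rep_K(\rep)$\\
\midrule
\textbf{Instance:} & A table $\db$ on $V$\\
\textbf{Question:} & Is there a repair of $\db$ over $K$?\\
\bottomrule
\end{tabular}
\end{center}
For $\QQ$ and $\RR$, the input annotations are rationals in binary.
For other semirings they are natural numbers in binary, interpreted in $K$.

\section{A dichotomy for the existence of a repair}

Fix $\rep=\rep(G,H)$. The criterion uses three notions.

\paragraph{Faces.}
A \emph{face} is a subset of a member of $H$.
Every repair agrees with $\db$ on every face.

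\paragraph{Scopes.}
Attributes outside $U$ occur in no independence, but hard queries can use them to tie attributes of $U$ together.
Join two attributes of $V\setminus U$ if they form a face, and call the resulting connected components the \emph{outer components}.
The \emph{scope} of an outer component $C$ is the set of all $u\in U$ such that $\{u,w\}$ is a face for some $w\in C$.

\paragraph{Shielding.}
Let $S\subseteq U$.
A face \emph{shields} a maximal clique $c$ of $G_S$ if it meets every path from $c$ to $S$ in $G_S$.
Intuitively, $c$ then influences the marginal on $S$ only through a marginal that is known in advance.

\begin{definition}[obstruction]
An \emph{obstruction} consists of a set $S\subseteq U$ and two distinct maximal cliques $c,c'$ of $G_S$ such that one of the following holds.
\begin{enumerate}[(O1)]
\item $S$ is a face, $c$ and $c'$ meet the same connected component $I$ of $G_S-S$, and no face that meets $I$ shields $c$ or $c'$.
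\item $S$ is the scope of an outer component, and no face shields $c$ or $c'$.
\end{enumerate}
The framework is \emph{tame} if it has no obstruction.
\end{definition}

Tameness can be decided by inspecting $G$ and $H$, and it does not depend on the semiring.

\begin{theorem}\label{thm:main}
Let $\rep=\rep(G,H)$, where $G$ is a chordal graph on a subset of $V$ and $H$ is a non-empty family of subsets of $V$.
\begin{enumerate}[(1)]
\item If $\rep$ is tame, then $\Rep_K(\rep)$ is in $\PT$ for $K\in\{\BB,\QQ,\RR\}$. Every rational table that has a repair over $\RR$ has one over $\QQ$.
\item If $\rep$ is not tame, then $\Rep_K(\rep)$ is $\ER$-complete for $K=\RR$, $\NP$-complete for $K=\BB$, and $\NP$-hard for every positive semiring $K$. Some rational table has a repair over $\RR$ but none over $\QQ$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $G$ be the path $1-2-\dots-n$ on $V$, and let $H$ consist of pairs, viewed as intervals.
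The framework is tame exactly if every interval in $H$ has at most one edge that lies in none of its proper subintervals from $H$.

For instance, $H=\{13,23,24,15\}$ is tame, although the marginal on $15$ is a product of four matrices of which three are unknown.
To see why, let $A$ be the conditional distribution of $1$ given $2$, let $B=\db_{23}$, and let $C$ be the conditional distribution of $4$ given $3$.
The hard queries prescribe $AB$ and $BC$.
Any two solutions therefore satisfy $ABC=A'BC=A'BC'$, a computation familiar from Isbell's zigzags~\cite{Isbell}.
Thus the marginal on $14$ is determined, and the query $15$ is linear in the last matrix.

Removing the query $23$ makes the problem $\ER$-complete over $\RR$.
So adding a hard query can lower the complexity.
\end{example}

For one independence, the criterion takes a simple form.

\begin{corollary}
Let the only constraint be $X\perp Y\mid Z$, where $X,Y,Z$ are pairwise disjoint, $X$ and $Y$ are non-empty, and $U=X\cup Y\cup Z$.
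The framework is tame if and only if, for every face or scope $S\subseteq U$ that meets both $X$ and $Y$, at least one of $(S\cap X)\cup Z$ and $(S\cap Y)\cup Z$ is a face.
\end{corollary}
\begin{proof}
The maximal cliques of $G$ are $X\cup Z$ and $Y\cup Z$.
If $S$ misses $X$ or $Y$, then $G_S$ is complete.
Otherwise its maximal cliques are $c=(S\cap X)\cup Z$ and $c'=(S\cap Y)\cup Z$, and $G_S-S$ is the clique $Z\setminus S$.
If $c$ or $c'$ is a face, then it shields itself and $S$ gives no obstruction.

Suppose that neither is a face.
A face that shields $c$ contains $S\cap c$.
It must therefore miss a vertex of $Z\setminus S$, and so it contains all of $S$.
The same holds for $c'$.
If $S$ is not a face, then (O2) holds.
If it is, enlarge it to a maximal face within $\hull S$.
This leaves the hull unchanged and gives (O1).
\end{proof}

\begin{example}
Require gender $x$ to be independent of the decision $y$ given the qualification $z$, and let $w$ be the department.
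Preserving the totals for $xz$, $xw$ and $yw$ gives a tame framework.
Preserving those for $xy$ and $z$ gives an obstruction of type (O1).
Preserving those for $xw$, $yw$ and $zw$ gives one of type (O2), although no query mentions two attributes of the constraint.
\end{example}

The algorithm also yields consistent answers to further projection queries.

\begin{corollary}\label{cor:range}
Let $\rep$ be tame, and let $S\subseteq U$ be such that at most one maximal clique of $G_S$ is not shielded by a face.
Given a table that has a repair over $\RR$ and a tuple $\vec a$, the minimum and maximum of $\db'_S(\vec a)$ over all its repairs $\db'$ can be computed in polynomial time.
\end{corollary}

\section{Conclusions and Future work}

For decomposable independence constraints and projection queries, we have located the boundary of tractability for the existence of a repair over sets and over probabilities.
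The boundary is the same in both cases.
Over probabilities, it also separates the frameworks in which rational repairs suffice from those that need irrational numbers, and this distinction rests on no complexity assumption.

Several questions remain open:
\begin{itemize}
\item Which tame frameworks are tractable over bags? Our lower bound covers $\NN$, but our algorithm divides.
\item What is the complexity for graphs that are not chordal, and for Bayesian networks?
\item How does the boundary move if repairs may not insert records, or if several attributes share a range?
\end{itemize}

\newpage
\appendix

\section{Proof of the dichotomy}\label{app}

We first collect the problems from which we reduce.
Section~\ref{sec:tame} gives the algorithm.
Sections~\ref{sec:nmf} and~\ref{sec:prod} give two reductions that together cover all obstructions, and Section~\ref{sec:end} assembles the proof.

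\subsection{Classical hard problems}

We use three published results.
\begin{enumerate}[(R1)]
\item Deciding whether $\rk_{\RR}(M)\leq\ell$, for a matrix $M$ over $\NN$ and an integer $\ell$, is $\ER$-complete~\cite[Thm.~2]{Shitov}.
\item Some matrix $M$ over $\NN$ has $\rk_{\RR}(M)<\rk_{\QQ}(M)$~\cite{Chistikov}, \cite[Cor.~3]{Shitov}.
\item Deciding whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[1/2,2]$ is $\ER$-complete~\cite{AAM}.
\end{enumerate}
To treat all semirings at once, we need a variant of Orlin's theorem~\cite{Orlin}.
Its proof uses Shitov's variable gadget~\cite{Shitov}.

\begin{lemma}\label{lem:gap}
From a graph one can compute in polynomial time a square $0/1$ matrix $M$ and an integer $\ell$ with the following properties.
If the graph is $3$-colourable, then $M$ is a sum of $\ell$ matrices $ab^\top$ with $0/1$ vectors $a,b$.
If $\rk_\BB(M)\leq\ell$, then the graph is $3$-colourable.
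\end{lemma}
\begin{proof}
Start with a row and a column for each vertex, and put $0$ at $(u,v)$ if $uv$ is an edge and $1$ otherwise.
For each of the $q$ ordered pairs $(u,v)$ of distinct non-adjacent vertices, add rows $r_t$ and columns $j_t$ for $t\in\ZZ_4$.
The new ones are at $(r_t,j_t)$, $(r_t,j_{t+1})$, $(u,j_t)$ and $(r_0,v)$.
Let $\ell=4q+3$.

Given a colouring, partition the ones into rectangles as follows.
Take the square of each colour class, and the ones of each new row.
For each pair $(u,v)$, add row $u$ to the rectangles of $r_1$ and $r_3$ if $u$ and $v$ have the same colour, and to those of $r_0$ and $r_2$ otherwise.

Conversely, an all-one rectangle that contains one of the $4q$ entries $(r_t,j_t)$ contains no other such entry and no entry $(v,v)$.
In a cover by $\ell$ rectangles, at most three therefore cover all entries $(v,v)$.
Each of them covers an independent set of vertices.
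\end{proof}

A \emph{product system} has two disjoint sets of variables $\alpha_i$ and $\beta_j$, each partitioned into \emph{groups}.
It prescribes a positive integer as the sum of each group.
For some pairs $(i,j)$, it also has one equation $\alpha_i\beta_j=\gamma_{ij}$ with $\gamma_{ij}\in\{0,1\}$.

\begin{lemma}\label{lem:systems}
\begin{enumerate}[(1)]
\item Solvability of product systems over $\RR$ is $\ER$-hard.
\item Some product system is solvable over $\RR$ but not over $\QQ$.
\item From a CNF formula one can compute in polynomial time a product system that is solvable over $\NN$ if the formula is satisfiable, and unsolvable over $\BB$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Represent an unknown $x\in[1/b,b]$, for $b\in\{2,20\}$, by variables with $\alpha_x\beta_x=1$.
Each of the two forms a group of sum $b$ with a fresh slack variable.
Equations $\alpha\beta_x=1$ and $\alpha_x\beta=1$ provide fresh copies $\alpha$ of $x$ and $\beta$ of $1/x$.

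To express $x=1$, let a copy of $x$ be a group of sum $1$.
To express $x+y=z$, form two groups of sum $21$.
The first contains copies of $x$ and $y$ and a new variable $t$, and the second contains a copy of $z$ and a new variable $t'$.
Enforce $t=t'$ by $t\beta=t'\beta=1$, where $\beta$ is new and forms a group of sum $1$ with a slack variable.
Exchanging the two sets of variables expresses $1/x+1/y=1/z$.

As in~\cite{AAM}, the function $h(x)=x^2+x$ is now definable by $1/h(x)+1/(x+1)=1/x$.
The equation $xy=1$ is equivalent to $h(x+y)=h(x)+h(y)+2$.
For $x,y\in[1/2,2]$ all auxiliary values lie in $[1/2,20]$.
Thus (R3) gives (1), and the equation $h(x)=1$ gives (2).

For (3), give each clause an $\alpha$-group with one variable per literal.
Give each propositional variable a $\beta$-group with one variable per truth value.
All sums are $1$, and a literal has product $0$ with the truth value that falsifies it.
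A satisfying assignment gives a $0/1$ solution.
From a solution over $\BB$, any choice of truth values whose variables equal $1$ satisfies the formula.
\end{proof}

\subsection{Complexity of tame frameworks}\label{sec:tame}

In this section, $\rep$ is tame and $K\in\{\BB,\QQ,\RR\}$.
All tables range over the active domains of the input $\db$.

\begin{lemma}\label{lem:hull}
Let $J\subseteq\hull S\setminus S$ be non-empty and connected, and let $g$ be its neighbourhood in $G_S$.
Then $\hull g=J\cup g$.
In any junction tree of $G_S$, the cliques that meet $J$ form a junction tree of $G_g$.
\end{lemma}
\begin{proof}
These cliques form a subtree with union $J\cup g$.
Prune the other cliques one leaf at a time.
Each step deletes the vertices that lie only in that leaf, which are simplicial, and leaves a junction tree of the remaining graph.
The vertices of $J$ keep their neighbourhoods, so none of them becomes simplicial.
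\end{proof}

A \emph{block} is a pair $(J,g)$ such that $g\subseteq U$ is a face, $J=\hull g\setminus g$ is non-empty and connected, and $g$ is the neighbourhood of $J$ in $G_g$.
Its \emph{size} is $|J|$.
Let $P_r$ be the set of Markov tables on $U$ that agree with $\db$ on every face that is a clique of $G$, and on $g$ for every block $(J,g)$ of size at most $r$.
Thus $P_0\supseteq P_1\supseteq\cdots$.

An \emph{$r$-hybrid} for $S$ is a table on $\hull S$ that is Markov for $G_S$ and agrees on each maximal clique with some member of $P_r$.
Different cliques may use different members.
By (T2), $p_{\hull S}$ is an $r$-hybrid for every $p\in P_r$.

A maximal clique $c$ of $G_S$ is \emph{$r$-covered} if it is a face, or if it meets a connected set $J\subseteq\hull S\setminus S$ with $|J|\leq r$ whose neighbourhood $g$ in $G_S$ is a face.
In the latter case, $(J,g)$ is a block by Lemma~\ref{lem:hull}.
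Observe that
\begin{equation}\label{eq:cover}
\text{if a face $f$ shields $c$, then $c$ is $|\hull S\setminus(S\cup f)|$-covered.}
\end{equation}
Indeed, if $c\not\subseteq f$, take for $J$ the component of $G_S-f$ that contains $c\setminus f$.

\begin{lemma}\label{lem:mix}
The following hold for every $r\geq0$.
\begin{description}
\item[$A(r)$:] Let $(J,g)$ be a block of size at most $r$.
The members of $P_r$ agree on the intersection of any two distinct maximal cliques of $G_g$.
Every $r$-hybrid for $g$ agrees with $\db$ on $g$.
\item[$B(r)$:] Let $S\subseteq U$, and let $c_0$ be a maximal clique of $G_S$ such that all the others are $r$-covered.
The members of $P_r$ agree on the intersection of any two distinct maximal cliques of $G_S$.
Two $r$-hybrids for $S$ that agree on $c_0$ agree on $S$.
If $c_0$ is also $r$-covered, then all $r$-hybrids for $S$ agree on $S$.
\end{description}
\end{lemma}
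\begin{proof}
Statement $A(0)$ is vacuous.

Assume $A(r)$; we prove $B(r)$.
Of two distinct maximal cliques $c,d$ of $G_S$, at least one is $r$-covered, say $c$.
If $c$ is a face, then $c\cap d$ is a face and a clique, so the members of $P_r$ agree on it.
Otherwise let $(J,g)$ witness that $c$ is $r$-covered, so that $c\subseteq J\cup g$.
If $d$ misses $J$, then $c\cap d\subseteq g$ is again a face and a clique.
If $d$ meets $J$, then $c$ and $d$ are maximal cliques of $G_g$, and $A(r)$ applies.

By (T3), every choice of one member of $P_r$ per maximal clique therefore defines a hybrid.
So we may change one clique at a time, and it suffices to consider hybrids $h,h'$ that differ only on one $r$-covered clique $c$.
If $c$ is a face, they are equal.
Otherwise take $(J,g)$ as before and root a junction tree at $c$.
By (T3) and Lemma~\ref{lem:hull},
\[
h=h_{J\cup g}\cdot\rho,\qquad h'=h'_{J\cup g}\cdot\rho,
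\]
where $\rho$ is the product of the factors of the cliques that miss $J$.
This product is the same for both tables and does not depend on the attributes in $J$.
The tables $h_{J\cup g}$ and $h'_{J\cup g}$ are $r$-hybrids for $g$.
By $A(r)$, summing over $J$ gives $\db_g\cdot\rho$ in both cases.
Since $S$ misses $J$, we obtain $h_S=h'_S$.

Now assume $B(r)$; we prove $A(r+1)$.
Let $(J,g)$ have size at most $r+1$.
By Lemma~\ref{lem:hull}, every maximal clique of $G_g$ meets $J$.
As (O1) fails, all of them except possibly one, $c_0$, are shielded by faces that meet $J$.
By~\eqref{eq:cover}, these cliques are $r$-covered.
Since $P_{r+1}\subseteq P_r$, the first claim follows from $B(r)$.
An $(r+1)$-hybrid $h$ agrees on $c_0$ with some $p\in P_{r+1}$, so $B(r)$ gives $h_g=p_g=\db_g$.
\end{proof}

\begin{proposition}\label{prop:easy}
In polynomial time one can construct a repair of $\db$ over $K$ or decide that none exists.
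For $K=\RR$, the constructed repair is rational.
\end{proposition}
\begin{proof}
Represent a Markov table $p$ on $U$ by its marginals on the maximal cliques of $G$.
These have polynomially many entries, which are our unknowns.
By (T3), $P_0$ is described by linear equations over $K$.
Such equations are solved by linear programming for $\QQ$ and $\RR$, and we always take a rational solution of polynomial size.
Over $\BB$ they are equations between disjunctions and constants, and so form a dual Horn formula.

Suppose that $S$ and $c_0$ satisfy the hypothesis of $B(r)$, and fix any $p^\circ\in P_r$.
For every $p\in P_r$, compare $p_{\hull S}$ with the hybrid that uses $p$ on $c_0$ and $p^\circ$ elsewhere.
With a junction tree of $G_S$ rooted at $c_0$, this gives
\begin{equation}\label{eq:linear}
p_S=\Big(p_{c_0}\cdot\prod_{d\neq c_0}p^\circ_d/p^\circ_{s(d)}\Big)_S.
\end{equation}
The right-hand side is linear in the unknowns, because $c_0$ is contained in a maximal clique of $G$.

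Given equations for $P_r$, compute some $p^\circ\in P_r$, or reject if there is none.
The proof of Lemma~\ref{lem:mix} shows that $B(r)$ applies to $S=g$ for every block $(J,g)$ of size $r+1$.
By~\eqref{eq:linear}, the conditions $p_g=\db_g$ are then linear on $P_r$, and adding them gives equations for $P_{r+1}$.
Continue up to $r=|U|$.
The number of rounds is constant, so all numbers have polynomial length.

A face $S\subseteq U$ shields every maximal clique of $G_S$.
By~\eqref{eq:cover} and $B(|U|)$, all members of $P_{|U|}$ agree on $S$.
We compare one of them with $\db$ on each such face, and reject if they differ.

Finally, let $C$ be an outer component with scope $S(C)$.
As (O2) fails, \eqref{eq:linear} applies to $S(C)$ with $r=|U|$.
Add an unknown table $t^C$ on $S(C)\cup C$, together with the linear equations $t^C_{S(C)}=p_{S(C)}$ and $t^C_f=\db_f$ for all faces $f$ that meet $C$.
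Every such face is contained in $S(C)\cup C$.

The marginals of any repair pass all tests and solve the final system.
Conversely, a solution gives the table $p\cdot\prod_C t^C/p_{S(C)}$.
It has the marginals $p$ and $t^C$, and is therefore a repair.
\end{proof}

Corollary~\ref{cor:range} follows by optimising an entry of~\eqref{eq:linear} over the final system.

\subsection{Obstructions and matrix factorisation}\label{sec:nmf}

From now on, fix an obstruction $(S,c,c')$.
Let $C$ be its outer component in case (O2), and let $C=\emptyset$ in case (O1).
Our tables give one constant value to each attribute outside $\hull S\cup C$, and hence so do their repairs.
Such a table is Markov for $G$ exactly if it is Markov for $G_S$.
We may thus assume that
\[
G=G_S\quad\text{and}\quad V=U\cup C.
\]
In particular, every simplicial vertex of $G$ lies in $S$.

A \emph{link} is a set $f\cap U$, where $f$ is a face that meets $C$.
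Every link is a face contained in $S$.
We call the obstruction \emph{split} if some link meets every path from $c$ to $c'$.
In this section, the obstruction is not split.
This includes case (O1), where there are no links.

We describe tables by \emph{registers}, which are variables stored on sets of attributes.
The value of an attribute consists of its name and the values of the registers stored on it.
Suppose that the vertices of $G$ that store any one register are connected.
Suppose also that the weight of an assignment to the registers on $U$ is a product of factors, each depending only on registers present in one clique.
Then the table is Markov by (T1), since equality of the copies of a register is expressed by factors on edges.

\begin{lemma}\label{lem:paths}
There are a set $e$, equal to $S$ in case (O1) and a link in case (O2), and a path $\pi$ from $c$ to $c'$, with the following property.
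For every face $f$ that meets $\pi$, there are paths $\pi_f$ from $c$ to $S$ and $\pi'_f$ from $c'$ to $S$ that avoid $f$.
If $f$ meets $C$, both end in $e$.
\end{lemma}
\begin{proof}
In case (O1), take $\pi$ inside $I$.
A face that meets $\pi$ then shields neither clique.

In case (O2), choose a link $e$ such that the set of paths from $c$ to $c'$ that it meets is maximal under inclusion.
Since the obstruction is not split, some such path $\pi$ avoids $e$.
If $f$ misses $C$, the paths exist because $f$ shields neither clique.
If $f$ meets both $C$ and $\pi$, then by maximality it avoids some path from $c$ to $c'$ that $e$ meets.
Cutting that path at a vertex of $e$ gives $\pi_f$ and $\pi'_f$.
\end{proof}

Let $E'$ be the component of $G-c$ that contains $c'\setminus c$, and let $Z\subseteq c$ be its neighbourhood.
Then $c'\subseteq E'\cup Z$.
In a junction tree, the subtrees belonging to $E'$ and to the vertices of $Z$ intersect pairwise, so they have a common node.
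Hence some vertex of $E'$ is adjacent to all of $Z$, and $Z\neq c$ by maximality of $c$.
Let $E$ be the component of $G-Z$ that contains $c\setminus Z$.
By Dirac's lemma, applied to $E\cup Z$ and to $E'\cup Z$, both $E$ and $E'$ contain a simplicial vertex of $G$.
So we can fix $s\in E\cap S$ and $s'\in E'\cap S$.

We shorten the paths as follows.
Let $\pi$ and each $\pi_f$ start at their last vertex in $c$.
If $\pi'_f$ meets $Z$, let it end at its first vertex in $Z$, and call it \emph{stopped}.
Now $\pi$ meets $Z$ exactly once, and every other path meets $Z$ at most once.
Let $\Phi$ be the set of faces that meet the shortened path $\pi$.
We keep the paths $\pi_f,\pi'_f$ only for $f\in\Phi$.

\begin{proposition}\label{prop:nmf}
Suppose that the obstruction is not split.
From an $n\times n$ matrix $M$ over $\NN$ and positive integers $\mu_1,\dots,\mu_m$ with sum $|M|$, one can compute in polynomial time a rational table $\db$ with the following properties.
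\begin{enumerate}[(1)]
\item If $M=\sum_{i=1}^m M_i$ with non-negative rank-one matrices $M_i$ and $|M_i|=\mu_i$, then $\db$ has a repair whose annotations are sums of entries of the $M_i$.
\item If $\db$ has a repair over $K\in\{\BB,\QQ,\RR\}$, then $\rk_K(M)\leq m$.
\end{enumerate}
\end{proposition}
\begin{proof}
The path $\pi$ will carry the index of a summand.
For each face that sees this index, we encrypt the row and the column with keys that the face does not see, in the manner of secret sharing~\cite{Ito}.
Keys stored on $Z$ enlarge its active domain, which might allow a repair to use more summands.
We prevent this by publishing a noisy copy of each such key.

\emph{Construction.}
Index the rows and columns of $M$ by $\ZZ_n$.
Let $t$ be the number of stopped paths, put $N=n(2n)^t$, and fix a bijection $\mathrm{code}\colon\ZZ_n\times\ZZ_{2n}^t\to\ZZ_N$.
For a row $x$ and a column $y$, the registers are as follows.
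\begin{itemize}
\item An index $i\in\{1,\dots,m\}$ is stored on $\pi$.
\item For each $f\in\Phi$, a key $k_f\in\ZZ_{2N}$ is stored on $\pi_f$, and a key $k'_f\in\ZZ_{2n}$ on $\pi'_f$.
A key is \emph{stopped} if its path is stopped, and \emph{central} if its path meets $Z$.
\item The register $\xi=\mathrm{code}(x,\text{stopped keys})+\sum_{f\in\Phi}k_f\bmod N$ is stored on $E$.
\item The register $\eta=y+\sum_{f\in\Phi}k'_f\bmod n$ is stored on $E'$.
\item Each central key $k\in\ZZ_{2L}$, where $L\in\{n,N\}$, has a \emph{hint} $k+u\in\ZZ_{2L}$, with its own \emph{noise} $u\in\{0,\dots,L-1\}$.
The hint is stored on $E$ if the path of $k$ ends in $E'$, and on $E'$ otherwise.
\end{itemize}
In addition, every attribute of $C$ stores $\xi$, $\eta$, all hints, and the keys $k_f,k'_f$ of those $f\in\Phi$ that miss $C$.

Let $M_1,\dots,M_m$ be any non-negative matrices with sum $M$ and $|M_i|=\mu_i$.
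Each choice of $i$, $x$, $y$, the keys and the noises determines a record, to which it contributes the weight $M_i(x,y)$.
Call the resulting table $T(M_1,\dots,M_m)$, and put
\[
\db=T\big(\mu_1M/|M|,\dots,\mu_mM/|M|\big).
\]
As $\Phi$ is fixed, $\db$ has polynomial size.
Its support contains that of every $T(M_1,\dots,M_m)$.

\emph{Proof of (1).}
We first show that all tables $T(M_1,\dots,M_m)$ agree on every face $f$.
If $f\notin\Phi$, then $f$ does not store $i$, and summing over $i$ leaves only $M$.

If $f\in\Phi$, then $f$ stores neither $k_f$ nor $k'_f$.
Fix the values of all registers other than these two keys, and compute their total weight.
The values of a key in $\ZZ_{2L}$ that are compatible with a given hint represent each residue modulo $L$ once.
A key without a hint represents each residue twice.
So the number of choices of $k_f$ that produce the given $\xi$ is a constant, whatever $x$ and $k'_f$ are.
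After summing over $k_f$, the key $k'_f$ is constrained only by $\eta$ and by its own hint.
The number of choices for it is again a constant, whatever $y$ is.
The weight therefore depends on the matrices only through $\sum_{x,y}M_i(x,y)=\mu_i$.

Now let $M_i=a_ib_i^\top$.
Summing over $x$ gives a factor that depends on $i$, $\xi$, the keys $k_f$ and the stopped keys, all of which are present in $c$.
Summing over $y$ gives a factor that depends on $i$, $\eta$ and the keys $k'_f$, all present in $c'$.
Each hint contributes a factor on an edge, since every vertex of $Z$ has neighbours in both $E$ and $E'$.
So $T(M_1,\dots,M_m)$ is Markov, and it is a repair of $\db$.

\emph{Proof of (2).}
Let $\db'$ be a repair.
From a record, read $\xi$ and the hints stored on $E$ at the attribute $s$.
Read $\eta$ and the hints stored on $E'$ at $s'$.
Read each key that is not stopped at the last vertex of its path.
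All these attributes lie in $S$.
The values read in $E'$ form the \emph{right reading} of the record, and the others form its \emph{left reading}.
Let $F$ be the matrix whose entry at a left and a right reading is the total weight of the records with these readings.

The tables $\db$ and $\db'$ give the same matrix $F$.
In case (O1), this holds because $S$ is a face.
In case (O2), the faces of size two force every record in the support of $\db'$ to have the same register values on all attributes of $C$.
They also force each attribute of $S$ to match $C$ on the registers that both store.
Every register that we read is stored on $C$ or is read in $e$.
So $F$ is determined by the marginal on a face $e\cup\{w\}$ with $w\in C$.

Let $\nu$ be the number of assignments to the central keys.
The attributes of $Z$ store only $i$ and the central keys, each exactly once.
Hence $\prod_{z\in Z}|\adom(z)|=m\nu$.
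Since $Z$ separates $E'$ from the rest of $G$, the records of $\db'$ with a given tuple on $Z$ contribute a matrix of rank at most one to $F$.
Thus
\begin{equation}\label{eq:upper}
\rk_K(F)\leq m\nu.
\end{equation}

For a lower bound we compute $F$ from $\db$ and use a fooling-set argument.
For an assignment $\kappa$ to the central keys, let $l(\kappa,x)$ and $r(\kappa,y)$ be the left and right readings that arise when all other keys and all noises are $0$.
A pair of readings determines all keys $k_f$.
Through $\xi$ it then determines $x$ and the stopped keys, and after that it determines $y$ and the noises.
Therefore
\[
F\big(l(\kappa,x),r(\kappa,y)\big)=M(x,y),
\]
and $F$ contains one copy of $M$ for each $\kappa$.

Suppose that a rank-one summand of $F$ is non-zero somewhere in the copy for $\kappa$ and somewhere in the copy for $\lambda$.
By positivity, $F$ is non-zero at two entries of the forms $(l(\kappa,x),r(\lambda,y))$ and $(l(\lambda,x'),r(\kappa,y'))$.
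A central key $k_f$ and its hint are read on opposite sides.
So both $\kappa(k_f)-\lambda(k_f)$ and its negative lie in $\{0,\dots,N-1\}$ modulo $2N$, which implies $\kappa(k_f)=\lambda(k_f)$.

Consequently, in a record of $\db$ with left reading $l(\kappa,x)$ and right reading $r(\lambda,y)$, all keys $k_f$ have the values used to define $l(\kappa,x)$.
Decoding $\xi$ shows that its stopped keys have their $\kappa$-values.
Their hints are read on the right and have the $\lambda$-values.
The other entry gives the same with $\kappa$ and $\lambda$ exchanged.
The argument above, now modulo $2n$, shows that $\kappa$ and $\lambda$ coincide on the stopped keys.
Thus $\kappa=\lambda$.

No summand meets two copies, so $\rk_K(F)\geq\nu\cdot\rk_K(M)$.
Together with~\eqref{eq:upper}, this proves (2).
\end{proof}

The prescribed totals $\mu_i$ can be arranged by padding.

\begin{lemma}\label{lem:pad}
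Let $M^\circ$ be a non-zero square matrix over $\NN$, let $\ell\geq1$, and put $\mu=|M^\circ|$. Define
\[
M=\begin{pmatrix}M^\circ&0\\ \ell\mu\ \cdots\ \ell\mu&1\end{pmatrix},\qquad
m=\ell+1,\qquad \mu_1=\dots=\mu_\ell=\mu,\qquad \mu_m=|M|-\ell\mu.
\]
If $\rk_K(M)\leq m$, then $\rk_K(M^\circ)\leq\ell$.
If $\rk_{\RR}(M^\circ)\leq\ell$, then $M$ has a decomposition as in Proposition~\ref{prop:nmf}(1).
If $M^\circ$ is a sum of $\ell$ products of $0/1$ vectors and $M$ has $n$ rows, then the entries of this decomposition can be taken to be multiples of $1/n!$.
\end{lemma}
\begin{proof}
A rank-one summand that is non-zero at the new corner vanishes on $M^\circ$.
This proves the first claim.

Write $M^\circ=\sum_{i\leq\ell}a_ib_i^\top$ with $|b_i|=1$, so that $|a_i|\leq\mu$.
Extend $a_i$ by the entry $\mu-|a_i|$ and $b_i$ by $0$.
The resulting $\ell$ matrices each have total $\mu$, and together they contribute at most $\ell\mu$ to each entry of the last row.
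Let $M_m$ be what remains of that row.
Normalising a $0/1$ vector introduces a denominator of at most $n$, which gives the last claim.
\end{proof}

\subsection{Split obstructions and product systems}\label{sec:prod}

In the remaining case, the separator may be empty, so we cannot rely on the size of its active domain.
Instead, we use the outer component to prescribe selected entries of a single rank-one matrix.

\begin{proposition}\label{prop:prod}
Suppose that the obstruction is split.
From a product system one can compute in polynomial time a rational table $\db$ with the following properties.
\begin{enumerate}[(1)]
\item A solution over $\RR$ yields a repair of $\db$. If the solution is integral, so is the repair.
\item If $\db$ has a repair over $K\in\{\BB,\QQ,\RR\}$, then the system has a solution over $K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Now let $Z\subseteq S$ be a link that meets every path from $c$ to $c'$.
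Let $\Pi$ be the set of paths from $c$ to $S$ that meet $S$ only in their last vertex.
Define $\Pi'$ in the same way for $c'$, and treat $\Pi$ and $\Pi'$ as disjoint index sets.
By (O2), every face avoids a path in $\Pi$ and a path in $\Pi'$.
In particular, the subsets $\Pi_0$ and $\Pi'_0$ of paths that avoid $Z$ are non-empty.
All other paths end in $Z$.
The set $Z$ separates the ends of the paths in $\Pi_0$ from the ends of those in $\Pi'_0$.

We store one register on each path, and write $x$ and $y$ for the tuples of registers indexed by $\Pi$ and $\Pi'$.
Every attribute of $C$ stores a \emph{label}.
If summing over the labels gives weights of the form $a(x)b(y)$, then the table is Markov.

\emph{The intended product.}
Let $\sigma$ be the largest prescribed sum, and put $\Lambda=3\sigma$.
Index the variables of an $\alpha$-group $\Gamma$ by $\ZZ_{|\Gamma|}$.
A \emph{point} of $\Gamma$ is a tuple $v$ with $v_\pi=(\Gamma,t_\pi)$ for $\pi\in\Pi_0$, where $t_\pi\in\ZZ_{|\Gamma|}$, and with $v_\pi=0$ for $\pi\in\Pi\setminus\Pi_0$.
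It \emph{carries} the variable $\alpha(v)$ of $\Gamma$ with index $\sum_{\pi\in\Pi_0}t_\pi$.
Let $v^\circ$ be the all-zero tuple, which is not a point.

With a new symbol $*$, put $Q(v)=\prod_{\pi\in\Pi}\{v_\pi,*\}$.
A tuple is \emph{even} or \emph{odd} according to its number of stars.
Given a solution, let $a_v$ equal $\alpha(v)$ on the even tuples of $Q(v)$, equal $\Lambda-\alpha(v)$ on the odd ones, and vanish elsewhere.
Define points $u$, the tuple $u^\circ$ and tables $b_u$ in the same way from $\Pi'$ and the $\beta$-groups.
With $\delta$ denoting an indicator function, put
\[
a=\delta_{v^\circ}+\sum_v a_v,\qquad b=\delta_{u^\circ}+\sum_u b_u.
\]

\emph{Pieces.}
We write $a(x)b(y)$ as a sum of non-negative \emph{pieces}.
Each piece is supported in a \emph{box}, that is, a product of one set of values per register.
Each also has a \emph{substitute} in the same box.
The boxes and substitutes do not depend on the solution.
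A piece and its substitute become equal after summing over any one register of $x$ and any one register of $y$.
A \emph{single cell} is a piece whose box has one element and whose weight does not depend on the solution; it is its own substitute.
\begin{enumerate}[(a)]
\item The term $\delta_{v^\circ}\delta_{u^\circ}$ is a single cell of weight $1$.

\item If there is no equation for $\alpha(v)\beta(u)$, then $a_vb_u$ is one piece with box $Q(v)\times Q(u)$.
Summing $a_v$ or $b_u$ over one register gives the constant $\Lambda$.
The substitute is obtained by setting both variables to $1$.

\item Suppose that $\alpha=\alpha(v)$ and $\beta=\beta(u)$ have the equation $\alpha\beta=\gamma$.
Put $\lambda=\alpha(\Lambda-\beta)=\Lambda\alpha-\gamma$ and $\lambda'=\Lambda\beta-\gamma$, both of which lie in $[0,\Lambda\sigma]$.
For each odd $y\in Q(u)$, take a piece on $Q(v)\times\{y\}$ with value $\lambda$ at even $x$ and $\Lambda\sigma-\lambda$ at odd $x$.
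For each odd $x\in Q(v)$, take the analogous piece on $\{x\}\times Q(u)$ with $\lambda'$.
The substitutes have $1$ in place of $\lambda$ and $\lambda'$.
In $Q(v)\times Q(u)$, add a single cell of weight $\gamma$ at each pair of even tuples, and one of weight $\Lambda^2-2\Lambda\sigma-\gamma>0$ at each pair of odd tuples.
These pieces sum to $a_vb_u$. At a pair of odd tuples, this is the identity
\[
(\Lambda\sigma-\lambda)+(\Lambda\sigma-\lambda')+(\Lambda^2-2\Lambda\sigma-\gamma)=(\Lambda-\alpha)(\Lambda-\beta).
\]

\item For an $\alpha$-group $\Gamma$, consider $\sum_v a_v\delta_{u^\circ}$, where $v$ ranges over the points of $\Gamma$.
If $x$ has a star in $\Pi_0$, then the points $v$ of $\Gamma$ with $x\in Q(v)$ carry every variable of $\Gamma$ equally often.
The value at $(x,u^\circ)$ is then determined by the sum of $\Gamma$, and we make it a single cell.
The rest is one piece, the \emph{main piece} of $\Gamma$, with box
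\[
(\{\Gamma\}\times\ZZ_{|\Gamma|})^{\Pi_0}\times\{0,*\}^{\Pi\setminus\Pi_0}\times\{u^\circ\}.
\]
Summing it over a register in $\Pi_0$ leaves a table that depends only on the sum of $\Gamma$.
Summing it over a register in $\Pi\setminus\Pi_0$ gives $\Lambda$.
Its substitute replaces every variable of $\Gamma$ by the prescribed sum divided by $|\Gamma|$.
The $\beta$-groups are treated symmetrically.
\end{enumerate}
Give each piece its own label.
In $\db$, the record with registers $x,y$ and a given label has the weight of the corresponding substitute at $(x,y)$.
Since $\Pi$ and $\Pi'$ are fixed, $\db$ is computable in polynomial time.

\emph{Proof of (1).}
Replace the substitutes by the pieces.
The resulting table is Markov, since the pieces sum to $a(x)b(y)$.
It agrees with $\db$ on every face, since every face misses a register of $x$ and one of $y$.
All substitutes other than single cells are positive throughout their boxes, so no new values appear.
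The pieces are integral if the solution is.

\emph{Proof of (2).}
In a repair, read each register at the last vertex of its path, and let $q(x,y)$ be the total weight of the reading $(x,y)$.
The faces of size two force the attributes of $C$ to hold the same label, and each register to lie in its range in the box of that label.
Each label has the same total weight as in $\db$.

The only box that contains $(v^\circ,u^\circ)$ is the one in (a), so $q(v^\circ,u^\circ)=1$.
The only star-free tuple of $Q(v)$ is $v$.
So if $\alpha(v)\beta(u)=\gamma$ is an equation, the only box that contains $(v,u)$ is its single cell in (c), and $q(v,u)=\gamma$.

For a point $v$ of $\Gamma$, the only box that contains $(v,u^\circ)$ is that of the main piece of $\Gamma$.
These cells are exactly those of the box in which all registers stored on $Z$ are $0$.
As $Z$ is a link, their total weight is preserved. If $s_\Gamma$ is the prescribed sum, then
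\[
\sum_{v\text{ point of }\Gamma}q(v,u^\circ)=|\Gamma|^{|\Pi_0|-1}s_\Gamma.
\]
The corresponding identity holds for the $\beta$-groups.

All cells just considered have the same tuple on $Z$, namely the one in which all registers are $0$.
Given this tuple, the registers in $\Pi_0$ are independent of those in $\Pi'_0$.
For points $v$ and $u$ we therefore have
\[
q(v,u^\circ)\,q(v^\circ,u)=q(v,u)\,q(v^\circ,u^\circ)=q(v,u).
\]
For a variable $\alpha_i$ of $\Gamma$, let its value be the average of $q(v,u^\circ)$ over the $|\Gamma|^{|\Pi_0|-1}$ points that carry it.
Define $\beta_j$ symmetrically.
Over $\BB$, the average is the disjunction.
The two displayed identities show that these values solve the system.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:end}

Part (1) is Proposition~\ref{prop:easy}.

For part (2), a repair has polynomially many entries, subject to polynomially many linear and quadratic equations.
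So the problem is in $\ER$ over $\RR$ and in $\NP$ over $\BB$.

If the obstruction is not split, combine Lemma~\ref{lem:pad} with Proposition~\ref{prop:nmf}.
Here we may assume that the matrix is square and non-zero, and that $\ell$ lies between $1$ and its number of rows.
Then (R1) gives $\ER$-hardness, and (R2) gives a rational table with a real repair but no rational one.
If the obstruction is split, both conclusions follow from Lemma~\ref{lem:systems}(1,2) and Proposition~\ref{prop:prod}.

It remains to prove $\NP$-hardness over a positive semiring $K$.
Apply the appropriate reduction to the instances of Lemma~\ref{lem:gap} or Lemma~\ref{lem:systems}(3).
Multiply the resulting table by $n!\,|M|$ in the first case, and by the product of the group sizes in the second.
Repairs scale along with the table.
This gives, in polynomial time, a table over $\NN$.
On a positive instance it has a repair over $\NN$, whose image in $K$ is a repair over $K$.
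On a negative instance its support has no repair over $\BB$.
Since taking supports is a homomorphism $K\to\BB$, it then has no repair over $K$ either. \qed

\end{document}
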